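# On diffusion-based generative models with an unknown mean: optimal error bounds for every strongly log-concave shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Bruno, Zhang, Lim, Akyildiz and Sabanis analysed the training and sampling of a diffusion model for Gaussian data with unknown mean. We ask what accuracy is attainable from $n$ data points when the Gaussian is replaced by another known strongly log-concave shape, possibly discontinuous. We bound the optimal Wasserstein-2 error by a Riccati recursion driven by the second moment of the score. The bound holds for every shape, dimension and sample size, and its proof also gives a dimension-free reverse Cramér–Rao inequality. For shapes with no preferred direction, the recursion is sharp up to a squared logarithm in the sample size, and up to a universal constant at most dyadic sample sizes. For every shape, stochastic gradient Langevin dynamics on a denoising objective, followed by Euler–Maruyama sampling, comes within a factor $\sqrt2+\delta$ of the minimax error in polynomially many steps. At zero temperature, the squared error can be too large by a factor proportional to the dimension.

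## 1 Introduction

A score-based generative model is built in two stages. An optimizer fits the score of the noised data, and a discretized backward diffusion turns the fitted score into samples. Most convergence results treat the second stage and assume that the first has succeeded.

Bruno et al. (2025) cover both stages in their motivating example. The data are Gaussian with unknown mean, and the mean is learned by stochastic gradient Langevin dynamics (SGLD). In dimension $M$, their bound gives an error $\tilde O(\sqrt{M/n})$ from $n$ data points. Their general theorem allows strongly log-concave data without a Lipschitz score, but there the accuracy of training is assumed. This leaves a question between the two results:

> If the Gaussian in the motivating example is replaced by an arbitrary strongly log-concave shape, what is the best possible error, and does the same pipeline attain it?

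The answer cannot always be $\sqrt{M/n}$, since a sharp edge in the density can reveal the mean much faster. The Fisher information of the shape does not give the answer either, since it is then infinite. We show that the relevant quantity is the Fisher information of the *noised* shape, at a noise level equal to the current uncertainty about the mean. This leads to the recursion
$$P_{n+1}=P_n-\tfrac12P_n\,\mathcal I(P_n)\,P_n .$$
Theorem 2 shows that $P_n$ dominates the optimal error matrix, with no relation required between $n$ and $M$. Theorem 3 is a converse. Theorem 4 shows that the diffusion model attains the optimal error up to a factor close to $\sqrt2$.

*Notation.* We write $\preceq$ for the order on symmetric matrices, $\|A\|$ for the operator norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $h$ for differential entropy. The letter $Z$, with or without indices, denotes a standard Gaussian vector independent of everything introduced before it. The constants $c,C>0$ are universal and may change from line to line.

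## 2 Technical Background

The forward process is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0\sim\pi_{\mathsf D}$. Its density $p_t$ is that of $m_tX_0+\sigma_tZ$, where $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Given approximating functions $s(t,\theta,x)$ and a weight $\kappa$, the stochastic gradient of denoising score matching is
$$H(\theta,(t,x,z))=\kappa(t)\,\nabla_\theta\big|\sigma_t^{-1}z+s(t,\theta,m_tx+\sigma_tz)\big|^2. \tag{1}$$
Given a trained parameter $\hat\theta$ and a horizon $T=K\gamma$, the sampler is
$$Y^{\rm EM}_{k+1}=Y^{\rm EM}_k+\gamma\big(Y^{\rm EM}_k+2s(T-k\gamma,\hat\theta,Y^{\rm EM}_k)\big)+\sqrt{2\gamma}\,Z_{k+1},\qquad Y_0^{\rm EM}\sim\mathcal N(0,I). \tag{2}$$

Throughout, $\pi_{\mathsf D}=q(\cdot-\mu)$. The centered density $q$ on $\mathbb R^M$, called the shape, is known, and $\mu$ is unknown. The data are $X^{(i)}=\mu+V_i$ for $i\le n$, where the $V_i$ are independent copies of $V\sim q$. The minimax error $\mathcal R_n$ is defined by
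$$\mathcal R_n^2=\inf_{\hat\pi}\sup_\mu\mathbb E\,W_2^2(\hat\pi,\pi_{\mathsf D}),$$
where $\hat\pi$ ranges over all procedures that turn the data into a probability measure.

Bruno et al. measure the law of the output after averaging over training. By convexity, an upper bound on $\mathbb E W_2^2$ also bounds their quantity. The stronger criterion is needed to discuss optimality, because returning a training point makes the averaged law exact.

The distance $W_2$ dominates the distance between means, with equality for translates. Thus $\mathcal R_n^2$ is the minimax quadratic risk for $\mu$. Let $\mathcal A$ be generated by the observable differences $V_i-V_1$. The estimator $X^{(1)}-\mathbb E[V_1\mid\mathcal A]$ of Pitman (1939) is minimax for quadratic loss (Girshick and Savage, 1951; Kiefer, 1957). Hence
$$\mathcal R_n^2=\operatorname{tr}R_n,\qquad R_n:=\mathbb E\operatorname{Cov}(V_1\mid\mathcal A). \tag{3}$$

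For $S\succ0$, let $\mathcal I(S)$ be the Fisher information matrix of $V+S^{1/2}Z$. For scalar $S$ it is the second moment of the score of the forward process:
$$\mathcal I(uI)=m_t^2\,\mathbb E\big[\nabla\log p_t(X_t)\nabla\log p_t(X_t)^\top\big],\qquad u=\sigma_t^2/m_t^2 .$$
It involves a single observation, whereas (3) involves all $n$ jointly.

## 3 Main Results

### 3.1 A Motivating Example: Gaussian Data Conditioned on a Ball

Let $q$ be the law of $Z$ conditioned on $|Z|^2\le M$. This shape is strongly log-concave, is not a product, and has infinite Fisher information.

**Theorem 1.** *For this shape and all $M,n\ge2$,*
$$c\min\Big\{\sqrt{\frac Mn},\frac{M^{3/2}}n\Big\}\le\mathcal R_n\le C\min\Big\{\sqrt{\frac Mn},\frac{M^{3/2}}n\Big\}.$$
*The diffusion model of Theorem 4 attains this rate.*

The Gaussian rate therefore persists until $n$ is of order $M^2$, after which the boundary gives a faster one. The proof is in Appendix B.

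### 3.2 General Case

#### 3.2.1 Assumptions for the General Case

**Assumption 1.** For some $\ell\in(0,1]$, the function $q(x)e^{\ell|x|^2/2}$ is log-concave.

No smoothness is assumed. Let $\Sigma$ be the covariance of $q$, and put $\Lambda=1/(\ell\,\lambda_{\min}(\Sigma))\ge1$. Define
$$P_1=\frac2\ell I,\qquad P_{n+1}=P_n-\frac12P_n\,\mathcal I(P_n)\,P_n. \tag{4}$$
Since $\mathcal I(S)\preceq S^{-1}$, we have $P_n/2\preceq P_{n+1}\preceq P_n$.

Call $q$ *balanced* if $\mathcal I(uI)$ is a multiple of $I$ for every $u>0$. All the $P_n$ are then multiples of $I$. A shape is balanced whenever its orthogonal symmetries have no common proper invariant subspace, as for the symmetries of a cube, a regular simplex or a ball. Products of identical factors are also balanced.

#### 3.2.2 Full Estimates for the General Case

The following results are proved in Appendix C.

**Theorem 2.** *Let Assumption 1 hold.*

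*(a) For every $n\ge1$, $R_n\preceq P_n$. In particular, $\mathcal R_n^2\le\operatorname{tr}P_n$.*

*(b) Let $0<u\le1/\ell$ and $b=1/\big(u\,\lambda_{\min}(\mathcal I(uI))\big)$. Whenever the denominator is positive,*
$$R_n\preceq\frac{\mathcal I(uI)^{-1}}{n-1-b\log\frac{2n}{\ell u}} .$$

Part (b) says that the Cramér–Rao bound of the noised shape is attained in every direction, with leading constant one. Since $b\le1+\|\Sigma\|/u$, the required sample size does not depend on $M$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For $k\ge1$ and $n\ge2$, there is $Q\succeq0$ such that*
$$R_k\succeq P_n^{1/2}(I-Q)P_n^{1/2},\qquad \frac1M\operatorname{tr}Q\le C\,\frac kn\log^2(\Lambda n).$$
*Consequently, with $\chi_n=M\|P_n\|/\operatorname{tr}P_n$,*
$$\mathcal R_k^2\ge\frac12\operatorname{tr}P_n\qquad\text{whenever}\qquad k\le\frac{c\,n}{\chi_n\log^2(\Lambda n)} .$$

*(b) If $q$ is balanced, then $\chi_n=1$. Moreover, for every integer $J\ge\max\{1,\log_2\Lambda\}$,*
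$$\frac1J\sum_{i=1}^J\Big(\log\frac{\operatorname{tr}P_{2^i}}{\mathcal R_{2^i}^2}\Big)^{1/2}\le C .$$

**Remark.** For a balanced shape, Markov's inequality gives $c\operatorname{tr}P_n\le\mathcal R_n^2\le\operatorname{tr}P_n$ for at least 99% of the sizes $n=2,4,\dots,2^J$. For an arbitrary shape, part (a) gives sharpness up to the logarithmic factor in the norm defined by $P_n^{-1}$. In the Euclidean norm it loses the further factor $\chi_n\in[1,M]$. We do not know how far these two factors can be reduced.

The next result has neither factor. Fix $\eta>0$, and noise each data point once:
$$\tilde X^{(i)}=X^{(i)}+\sqrt\eta\,Z_i,\qquad \tilde q=q*\mathcal N(0,\eta I).$$
Let $\tilde q_t$ be the forward flow started from $\tilde q$. As in the Gaussian example, we approximate the score by translating a known score:
$$s(t,\theta,x)=\nabla\log\tilde q_t(x-m_t\theta),\qquad\kappa(t)=\frac{\pi\sigma_t}{2m_t}.$$
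We run SGLD at inverse temperature $\beta=n$:
$$\theta_0=\tilde X^{(1)},\qquad\theta_{j+1}=\theta_j-\lambda H\big(\theta_j,(\tau_j,\tilde X^{(i_j)},Z_j')\big)+\sqrt{2\lambda/\beta}\,Z_j'',\qquad\hat\theta=\theta_N. \tag{5}$$
Here $i_j$ is uniform on $\{1,\dots,n\}$, and $\tau_j$ has density $1/\kappa$ on $(0,\infty)$. Equivalently, $m_{\tau_j}$ is the cosine of a uniform angle in $(0,\pi/2)$. All these draws are independent.

**Theorem 4.** *Let Assumption 1 hold, with $n\ge2$, $\eta\le1/\Lambda$, $\lambda\le\ell\eta^4/80$ and $\gamma\le\eta/2$. Let $\hat\pi$ be the law of $Y_K^{\rm EM}$ given $\hat\theta$. Then*
$$\begin{aligned}\big(\mathbb E\,W_2^2(\hat\pi,\pi_{\mathsf D})\big)^{1/2}\le{}&\sqrt2\,\mathcal R_n+C\sqrt{\frac M\ell}\Big[\big(n^2M(\Lambda\eta)^c\big)^{1/8}+e^{-\ell\lambda N/8}+\frac1{\eta^2}\sqrt{\frac\lambda\ell}\,\Big]\\&+\frac C\ell\Big(\sqrt{\frac M\ell}+|\mu|\Big)\Big(e^{-2T}+\frac\gamma\eta\Big).\end{aligned}$$
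*For any $\delta\in(0,1)$, the right-hand side can be made at most $(\sqrt2+\delta)\mathcal R_n$, with $N$ and $K$ polynomial in $n$, $M$, $\Lambda$, $1/\ell$, $1+|\mu|$ and $1/\delta$.*

The cost is counted in evaluations of $s$ and $H$, and we have not optimized the polynomial. Compared with the algorithm of Bruno et al., (5) changes the weight and the law of the time, and reuses a lightly noised data set.

Appendix A shows that the objective behind (5) is the convex function
$$F(\theta)=-\frac1n\sum_{i=1}^n\log\tilde q(\tilde X^{(i)}-\theta). \tag{6}$$
In the Gaussian example the error bound improves as $\beta\to\infty$. For other shapes, exact minimization can be much worse than $\beta=n$.

**Proposition 5.** *For every $M$ there is a shape satisfying Assumption 1 with $\ell=1$ such that, for every $n$, the minimizer $\theta^{\min}$ of (6) with $\eta=0$ satisfies*
$$\mathbb E|\theta^{\min}-\mu|^2\ge\frac M2\,\mathcal R_n^2 .$$

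## 4 Related Work and Comparison

### 4.1 Guarantees that Include Training

Hurault et al. (2025) refine the Gaussian analysis to unknown covariance and finite data. Strasman et al. (2026) give non-asymptotic guarantees for score networks trained by stochastic gradient descent. Chewi et al. (2025) prove asymptotic efficiency of denoising score matching in regular parametric models. These results do not identify the optimal error for a given nonsmooth shape at finite $n$ and $M$.

Theorem 4 combines known ingredients:

- The link between denoising and likelihood is due to Song et al. (2021), and to Kingma and Gao (2023) for monotone weights.
- The choice $\beta=n$ is the Bayesian one of Welling and Teh (2011). The factor two in the squared error of a posterior draw is classical.
- The coupling for SGLD follows Dalalyan and Karagulyan (2019).
- The martingale argument for the sampler follows Arsenyan et al. (2025) and Beyler and Bach (2025).

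### 4.2 Estimation of a Location

Asymptotic rates for densities with singularities are classical (Ibragimov and Has'minskii, 1981). Gupta et al. (2022) introduced smoothed Fisher information for finite-sample location estimation on the line.

The closest result is the high-dimensional extension of Gupta, Lee and Price (2023). They obtain a squared error close to $\operatorname{tr}\mathcal I(uI)^{-1}/n$ once $n$ exceeds the effective dimension times a power of $\|\Sigma\|/u$. Their result allows general shapes and gives tail bounds. Under Assumption 1, Theorem 2(b) removes the dimension from this requirement in mean square. Theorems 2(a) and 3 then determine how far the noise level can be lowered.

| Reference | Shape | Range of $n$ | Squared error |
|---|---|---|---|
| Bruno et al. (2025) | Gaussian | any | $\tilde O(M/n)$ |
| Chewi et al. (2025) | regular | $n\to\infty$, $M$ fixed | Cramér–Rao |
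| Gupta et al. (2023) | finite covariance | above the effective dimension | smoothed Cramér–Rao |
| Theorems 2 and 4 | strongly log-concave | any $n\ge2$ | $(2+\delta)\mathcal R_n^2\le(2+\delta)\operatorname{tr}P_n$ |

Without the factor $\frac12$, recursion (4) is the averaged covariance update of the filter of Masreliez (1975), which is derived by treating the current error as Gaussian. Our proof replaces that approximation with the Brascamp–Lieb inequality. It then bounds a random Riccati recursion using deterministic gains, as in Sinopoli et al. (2004). To our knowledge, Theorems 1–3 are new.

# Appendix

## A The Objective Function

Write $\tilde q_t=e^{-U_t}$, $a=\ell/2$ and $L=1/\eta\ge1$. The density $\tilde q$ is $a$-strongly log-concave, and $\tilde q_t$ is a Gaussian convolution of variance at least $\eta$. Therefore
$$a_tI\preceq\nabla^2U_t\preceq LI,\qquad a_t=(\sigma_t^2+m_t^2/a)^{-1}. \tag{7}$$

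Fix $x$ and $\theta$, and put $y_t=m_t(x-\theta)+\sigma_tZ$. The Fokker–Planck equation reads
$$\partial_tU=\operatorname{tr}\nabla^2U-|\nabla U|^2+\langle y,\nabla U\rangle-M .$$
Together with Gaussian integration by parts, it gives
$$\mathbb E\big|\sigma_t^{-1}Z-\nabla U_t(y_t)\big|^2=\frac M{\sigma_t^2}+\mathbb E\big[|\nabla U_t|^2-2\operatorname{tr}\nabla^2U_t\big](y_t)=\frac M{\sigma_t^2}-M-\frac{\mathrm d}{\mathrm dt}\mathbb E\,U_t(y_t).$$
The $\theta$-gradient of the right-hand side is $\frac{\mathrm d}{\mathrm dt}\big[m_t\mathbb E\nabla U_t(y_t)\big]$. Its integral over $(0,\infty)$ is $-\nabla U_0(x-\theta)$.

Since $\tau_j$ has density $1/\kappa$, the stochastic gradient in (5) has conditional mean $\nabla F(\theta_j)$. It is integrable, as the explicit form shows:
$$H(\theta,(t,x,Z))=\pi\,\nabla^2U_t(y_t)\big(Z-\sigma_t\nabla U_t(y_t)\big). \tag{8}$$

## B Proof of the Result in the Motivating Example

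We use Theorem 2, and Lemma 7 with the notation $\Delta$ from Appendix C.

Let $Y=V+\sqrt uZ$, and let $\zeta$ be the component of $Z$ along $V$. Then
$$|Y|^2-|V|^2=2\sqrt u\,|V|\zeta+u|Z|^2\le\Xi:=2\sqrt{Mu}\,|\zeta|+u|Z|^2,$$
and $(\zeta,|Z|)$ is independent of $V$. The $\chi^2_M$ density is at most $C/\sqrt M$ everywhere and at least $c/\sqrt M$ on $[M-\frac12,M]$. Also, $\mathbb P(|Z|^2\le M)\ge\frac12$. Hence
$$\mathbb P(|Y|^2>M)\le\frac{C\,\mathbb E\,\Xi}{\sqrt M},\qquad\mathbb E(|Y|^2-M)_+\le\frac{C\,\mathbb E\,\Xi^2}{\sqrt M}. \tag{9}$$

**Lower bound on $\mathcal R_n$.** Let $u\le1$. Bound $h(Y)$ by the cross-entropy against the density proportional to
$$\exp\big(-|y|^2/2-(|y|^2-M)_+/\sqrt{Mu}\big).$$
Its normalizing constant is at most $1+C\sqrt u$ times that of $q$. By (9),
$$\Delta(uI)\le\frac{Mu}2+C\sqrt u+\frac{C(Mu+M^2u^2)}{M\sqrt u}\le C(Mu+\sqrt u).$$
For $u=\min\{1/n,M^2/n^2\}$ this gives $n\Delta(uI)\le CM$. Lemma 7 then yields $\mathcal R_n^2\ge M(\det R_n)^{1/M}\ge cMu$.

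**Upper bound on $\mathcal R_n$.** First let $u\le1/M$, and consider the event
$$M-|V|^2\le\tfrac12\sqrt{Mu},\qquad\zeta\in[1,2],\qquad|Z|^2-\zeta^2\le2M .$$
It has probability at least $c\sqrt u$, and on it $0<|Y|^2-M<9\sqrt{Mu}$. Define
$$f(y)=\min\Big\{\frac{(|y|^2-M)_+}{9\sqrt{Mu}},1\Big\}\frac y{|y|}.$$
Its divergence is nonnegative, and is at least $2/(9\sqrt u)$ on that shell. Thus $\mathbb E\operatorname{div}f(Y)\ge c$, while (9) gives $\mathbb E|f(Y)|^2\le C\sqrt u$. Integration by parts and Cauchy–Schwarz give $\operatorname{tr}\mathcal I(uI)\ge c/\sqrt u$.

For all $u\le2$ we also have $\mathcal I(uI)\succeq I/3$. By rotation invariance, the two bounds combine to give
$$\mathcal I(uI)\succeq c\Big(1+\frac1{M\sqrt u}\Big)I,\qquad0<u\le2 .$$
With $P_n=\rho_nI$, recursion (4) now implies
$$\rho_{n+1}^{-1}\ge\rho_n^{-1}+c,\qquad\rho_{n+1}^{-1/2}\ge\rho_n^{-1/2}+c/M .$$
Hence $\rho_n\le C\min\{1/n,M^2/n^2\}$, and Theorem 2(a) completes the proof. ∎

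## C Proofs of the Results in the General Case

### C.1 Preliminary Estimates

For $S\succ0$, let $\Gamma_S$ be the Hessian of the negative log-density of $V+S^{1/2}Z$, evaluated at $V+S^{1/2}Z$. Put
$$\Delta(S)=h(V+S^{1/2}Z)-h(V),\qquad D(S)=\operatorname{tr}\big(S\,\mathcal I(S)\big).$$
The next three lemmas are proved in Section C.3.

**Lemma 6.** *We have*
$$(\ell^{-1}I+S)^{-1}\preceq\Gamma_S\preceq S^{-1},\qquad\Gamma_SS\Gamma_S\preceq\Gamma_S,\qquad\mathbb E\,\Gamma_S=\mathcal I(S).$$
*The functions $\Delta$ and $D$ are nondecreasing for $\preceq$. For $v\in(0,1]$,*
$$\Delta(S)-\Delta(vS)\le\tfrac12D(S)\log(1/v).$$

**Lemma 7.** *For $k\ge1$ and $S\succ0$, there is $0\preceq Q\prec I$ such that*
$$R_k\succeq S^{1/2}(I-Q)S^{1/2},\qquad\operatorname{tr}Q\le-\log\det(I-Q)\le2k\Delta(S).$$

**Lemma 8.** *There are universal constants $C_0\ge1\ge c_0>0$ such that $\Delta(u\Sigma)\le C_0Mu^{c_0}$ for $u\in(0,1]$.*

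### C.2 Proofs of the Main Results

**Proof of Theorem 2.** Choose deterministic matrices $S_1,\dots,S_n\succ0$. Let $N_i=V_i+S_i^{1/2}Z_i$, with density $e^{-\phi_i}$, and let $\mathcal A'$ be generated by the differences $N_i-N_1$. Conditioning further on all the $Z_i$ turns $\operatorname{Cov}(N_1\mid\mathcal A')$ into $\operatorname{Cov}(V_1\mid\mathcal A)$. The law of total covariance therefore gives
$$R_n\preceq\mathbb E\operatorname{Cov}(N_1\mid\mathcal A').$$

Given the differences $N_i-N_1=d_i$, the density of $N_1$ is proportional to $\exp(-\sum_i\phi_i(w+d_i))$. The inequality of Brascamp and Lieb (1976) states that a density proportional to $e^{-\Phi}$, with $\Phi\in C^2$ and $\nabla^2\Phi\succ0$, has covariance at most $\mathbb E(\nabla^2\Phi)^{-1}$. Apply it conditionally and then average:
$$R_n\preceq\mathbb E\,A_n,\qquad A_k:=(\Gamma_1+\dots+\Gamma_k)^{-1},\qquad\Gamma_i:=\nabla^2\phi_i(N_i). \tag{10}$$
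After averaging, each Hessian is evaluated at its own noise vector $N_i$, so the $\Gamma_i$ are independent. No control of the Hessians over a neighbourhood of $\mu$ is needed, which is why the dimension does not enter.

If a matrix $\mathsf K$ is a left inverse of $\mathsf X$, then $(\mathsf X^\top\mathsf X)^{-1}\preceq\mathsf K\mathsf K^\top$. For a symmetric matrix $G$, apply this with
$$\mathsf X=\begin{pmatrix}A_k^{-1/2}\\ \Gamma_{k+1}^{1/2}\end{pmatrix},\qquad\mathsf K=\Big((I-G\Gamma_{k+1})A_k^{1/2},\ \ G\Gamma_{k+1}^{1/2}\Big).$$
The result is
$$A_{k+1}\preceq(I-G\Gamma_{k+1})A_k(I-\Gamma_{k+1}G)+G\Gamma_{k+1}G .$$
Suppose that $\mathbb EA_k\preceq P$ and that $G$ is deterministic. Writing $\mathcal I=\mathcal I(S_{k+1})$, independence gives
$$\mathbb EA_{k+1}\preceq P-G\mathcal IP-P\mathcal IG+G\big(\mathbb E[\Gamma_{k+1}P\Gamma_{k+1}]+\mathcal I\big)G. \tag{11}$$

*(a)* Take $S_1=I/\ell$ and $S_{k+1}=P_k$. Lemma 6 gives $A_1\preceq P_1$ and $\mathbb E[\Gamma_{k+1}P_k\Gamma_{k+1}]\preceq\mathcal I(P_k)$. With $P=P_k$ and $G=P_k/2$, the right-hand side of (11) is at most $P_{k+1}$. The claim follows by induction and (10).

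*(b)* Take every $S_i=uI$ and write $\mathcal I=\mathcal I(uI)$. Then $uI\preceq\mathcal I^{-1}\preceq buI$. Hence $\mathbb E[\Gamma_i\mathcal I^{-1}\Gamma_i]\preceq b\,\mathcal I$, and $A_1\preceq r_1\mathcal I^{-1}$ with $r_1=2/(\ell u)$.

In (11), take $P=r_k\mathcal I^{-1}$ and $G=\frac{r_k}{1+br_k}\mathcal I^{-1}$. By induction, $\mathbb EA_k\preceq r_k\mathcal I^{-1}$, where
$$r_{k+1}=r_k-\frac{r_k^2}{1+br_k}>0 .$$
The function $\psi(r)=1/r-b\log r$ is convex, with $\psi'(r)=-(1+br)/r^2$. Thus $\psi(r_{k+1})\ge\psi(r_k)+1$, and so
$$1/r_n\ge n-1-b\log(r_1/r_n).$$
If $1/r_n\le n$, the logarithm is at most $\log(nr_1)$ and the claim follows. If $1/r_n>n$, the claim is immediate. ∎

**Proof of Theorem 3.** Put $u_0=(C_0n)^{-1/c_0}$, so that $\Delta(u_0\Sigma)\le M/n$ by Lemma 8. Theorem 2(a) and Lemma 7 give
$$\det P_n\ge\det R_n\ge e^{-2M}\det(u_0\Sigma). \tag{12}$$
Since $P_1\preceq2\Lambda\Sigma$, it follows that
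$$\log\det P_1-\log\det P_n\le CM\log(\Lambda n). \tag{13}$$
On the other hand, (4) gives
$$\log\det P_j-\log\det P_{j+1}=-\log\det\Big(I-\tfrac12P_j^{1/2}\mathcal I(P_j)P_j^{1/2}\Big)\ge\tfrac12D(P_j). \tag{14}$$

*(a)* The sequence $D(P_j)$ is nonincreasing by Lemma 6. Summing (14) and using (13) gives $D(P_n)\le CM\log(\Lambda n)/n$.

Take $v=u_0/(2\Lambda)$, so that $vP_n\preceq u_0\Sigma$. By Lemma 6,
$$\Delta(P_n)\le\frac Mn+\frac12D(P_n)\log\frac1v\le\frac{CM}n\log^2(\Lambda n).$$
Lemma 7 with $S=P_n$ gives the matrix bound. The last assertion follows from $\operatorname{tr}R_k\ge\operatorname{tr}P_n-\|P_n\|\operatorname{tr}Q$.

*(b)* Write $P_n=\rho_nI$ and $x_l=\log(\rho_{2^l}/\rho_{2^{l+1}})\ge0$. Summing (14) over $2^{l-1}\le j<2^l$ gives
$$D(P_{2^l})\le4M2^{-l}x_{l-1}.$$
The lower bound on $\Gamma_S$ forces $\rho_n\to0$, so $\Delta(P_n)\to0$ by Lemma 8. Telescoping with Lemma 6 gives
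$$\Delta(P_{2^i})\le\tfrac12\sum_{l\ge i}D(P_{2^l})\,x_l .$$
By Lemma 7 and the arithmetic–geometric mean inequality,
$$g_i:=\log\frac{\operatorname{tr}P_{2^i}}{\mathcal R_{2^i}^2}\le\frac{2^{i+1}}M\Delta(P_{2^i})\le4\sum_{r\ge0}2^{-r}x_{i+r-1}x_{i+r}.$$
Therefore $\sqrt{g_i}\le\sum_{r\ge0}2^{-r/2}(x_{i+r-1}+x_{i+r})$. Summing over $i$ and using (13),
$$\sum_{i=1}^J\sqrt{g_i}\le2\sum_{r\ge0}2^{-r/2}\log\frac{\rho_1}{\rho_{2^{J+r+1}}}\le C(J+\log\Lambda).\qquad∎$$

**Proof of Theorem 4.** Let $\tilde V_i=\tilde X^{(i)}-\mu$, and let $\tilde{\mathcal R}_n$ be the minimax error for the shape $\tilde q$. Put $\nu=\tilde q(\cdot-\hat\theta)$. We use the splitting
$$W_2(\hat\pi,\pi_{\mathsf D})\le W_2(\hat\pi,\nu)+\sqrt{M\eta}+|\hat\theta-\mu|. \tag{15}$$

**Upper bound on $\tilde{\mathcal R}_n$.** The quantity $\Delta(\eta I/2)$ is the expected relative entropy of $q(\cdot-\sqrt{\eta/2}\,Z)$ with respect to its own mixture. Apply Pinsker's inequality to two independent shifts, then use translation invariance and convexity. This gives
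$$\mathrm{TV}(q,\tilde q)\le\sqrt{2\Delta(\eta I)} .$$
Since $I\preceq\Lambda\Sigma$, Lemma 8 lets us couple $(V_i)_{i\le n}$ and $(\tilde V_i)_{i\le n}$ so that they coincide outside an event of probability at most
$$p:=\big(2C_0n^2M(\Lambda\eta)^{c_0}\big)^{1/2}.$$

The Poincaré inequality gives $\|V_1\|_4,\|\tilde V_1\|_4\le\omega:=\frac32\sqrt{M/a}$. Write $\mathbb E[V_1\mid\mathcal A]$ as a function $g$ of the differences, and project $g$ onto the ball of radius $\rho$. This changes it by at most $\omega^2/\rho$ in $L^2$. Using the projected function as an estimator for the noised data gives
$$\tilde{\mathcal R}_n\le\mathcal R_n+\omega^2/\rho+\omega p^{1/4}+\rho\sqrt p .$$
The choice $\rho=\omega p^{-1/4}$ yields
$$\tilde{\mathcal R}_n\le\mathcal R_n+3\omega p^{1/4}. \tag{16}$$

**Upper bound on $\|\hat\theta-\mu\|_2$.** Given the data, let $\vartheta$ be a stationary solution of
$$\mathrm d\vartheta_t=-\nabla F(\vartheta_t)\,\mathrm dt+\sqrt{2/n}\,\mathrm dB_t,$$
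where the increments of $B$ supply the vectors $Z_j''$ in (5). Its law is proportional to $e^{-nF}$. Consequently, $\tilde X^{(1)}-\vartheta_t$ and $\tilde V_1$ are independent and identically distributed given the differences. Thus
$$\|\vartheta_t-\mu\|_2=\sqrt2\,\tilde{\mathcal R}_n\le\sqrt{2M/a}.$$

Put $e_j=\theta_j-\vartheta_{j\lambda}$. One step of (5) has three contributions.

- The map $\theta\mapsto\theta-\lambda\nabla F(\theta)$ is $(1-a\lambda)$-Lipschitz, by (7).
- Integration by parts gives $\mathbb E|\nabla F(\vartheta_t)|^2\le LM$. Hence
$$\Big\|\int_{j\lambda}^{(j+1)\lambda}\big(\nabla F(\vartheta_t)-\nabla F(\vartheta_{j\lambda})\big)\,\mathrm dt\Big\|_2\le3L\lambda^{3/2}\sqrt M .$$
- The gradient error $H-\nabla F(\theta_j)$ is centered given the data, $\vartheta_0$, $B$ and the earlier draws. Its second moment is at most $\mathbb E|H|^2$. By (7), (8) and $\int|\nabla U_t|^2\tilde q_t\le LM$,
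$$\|H\|_2\le\pi L\big(\sqrt M+\sqrt{LM}+L\|\theta_j-\mu\|_2\big)\le\pi L^2\big(4\sqrt{M/a}+\|e_j\|_2\big).$$

Combining these,
$$\|e_{j+1}\|_2^2\le(1-a\lambda)\|e_j\|_2^2+\frac{9L^2\lambda^2M}a+20L^4\lambda^2\Big(\frac{16M}a+\|e_j\|_2^2\Big).$$
We have $\lambda\le a/(40L^4)$ and $\|e_0\|_2\le3\sqrt{M/a}$. Iteration therefore gives
$$\|\hat\theta-\mu\|_2\le\sqrt2\,\tilde{\mathcal R}_n+3\sqrt{M/a}\,e^{-a\lambda N/4}+\frac{26L^2}a\sqrt{\lambda M}. \tag{17}$$
In particular, $\|\hat\theta-\mu\|_2\le9\sqrt{M/a}$.

**Upper bound on $W_2(\hat\pi,\nu)$.** Condition on $\hat\theta$, and put $\varrho=\sqrt{M/a}+|\hat\theta|$. The function $s(t,\hat\theta,\cdot)$ is the exact score of the forward flow $\nu_t$ of $\nu$. Let $Y$ be the exact backward process, driven by a Brownian motion $\bar B$ whose increments supply the noise in (2). Then $\|Y_t\|_2\le\varrho$. We couple the initial values so that
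$$\|Y_0-Y_0^{\rm EM}\|_2\le e^{-T}W_2(\nu,\mathcal N(0,I))\le2\varrho e^{-T}.$$

By Itô's formula and the Fokker–Planck equation, the drift $\mathsf b_t=Y_t+2\nabla\log\nu_{T-t}(Y_t)$ satisfies
$$\mathrm d\mathsf b_t=Y_t\,\mathrm dt+\sqrt2\,\big(I+2\nabla^2\log\nu_{T-t}(Y_t)\big)\,\mathrm d\bar B_t .$$
The local error $\int_{k\gamma}^{(k+1)\gamma}(\mathsf b_t-\mathsf b_{k\gamma})\,\mathrm dt$ is therefore a sum of two terms. One has $L^2$ norm at most $\gamma^2\varrho/2$. The other is a martingale difference with second moment at most $3L^2M\gamma^3$.

Since $\gamma\le1/(2L)$, the deterministic part of step $k$ in (2) has Lipschitz constant $l_k=1+\gamma(1-2a_{T-k\gamma})$. With $z_k=\|Y_{k\gamma}-Y_k^{\rm EM}\|_2$, we obtain
$$z_{k+1}\le\big(l_k^2z_k^2+3L^2M\gamma^3\big)^{1/2}+\gamma^2\varrho/2 .$$
The function $a_t$ increases, and $\int_0^r2a_t\,\mathrm dt=\log(ae^{2r}+1-a)$. Hence
$$w_k:=\prod_{j=k}^{K-1}l_j\le\frac{e^{-(T-k\gamma)}}a .$$
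By induction,
$$z_K\le w_0z_0+\frac{\gamma^2\varrho}2\sum_{k=1}^Kw_k+\Big(3L^2M\gamma^3\sum_{k=1}^Kw_k^2\Big)^{1/2}\le\frac\varrho a\big(2e^{-2T}+3L\gamma\big). \tag{18}$$

**Final upper bound.** Substitute (16)–(18) into (15). The term $\sqrt{M\eta}$ is absorbed by the term coming from (16), which gives the stated inequality.

By (12), $\mathcal R_n^2\ge(M/\ell)(\Lambda n)^{-C}$. To make the remaining terms at most $\delta\mathcal R_n$, choose first $\eta$, then $\lambda$ and $\gamma$, and finally $N$ and $T$. Each of $1/\eta$, $1/\lambda$, $1/\gamma$, $N$ and $K$ can be taken polynomial in the stated quantities. ∎

**Proof of Proposition 5.** Let $\xi$ have independent coordinates distributed as $|\mathcal N(0,1)|$. Put
$$\mathbf e=M^{-1/2}(1,\dots,1)^\top,\qquad A=\mathbf e\mathbf e^\top+M^{-1/2}(I-\mathbf e\mathbf e^\top),\qquad V=A(\xi-\mathbb E\xi).$$
Since $\|A\|\le1$, Assumption 1 holds with $\ell=1$.

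Write $\theta=\mu+Aw$. Minimizing (6) amounts to minimizing $\sum_i|\xi_i-w|^2$ subject to $w\le\xi_i$ coordinatewise for every $i$. The solution is the coordinatewise minimum $\zeta$ of the $\xi_i$.

The coordinates of $\zeta$ are independent, identically distributed, nonnegative and log-concave. Thus $\operatorname{Var}\zeta_1\le(\mathbb E\zeta_1)^2$. The squared bias of $\theta^{\min}$ is $|A\,\mathbb E\zeta|^2=M(\mathbb E\zeta_1)^2$. Subtracting this known bias gives an estimator with risk $\operatorname{tr}(A^2)\operatorname{Var}\zeta_1\le2(\mathbb E\zeta_1)^2$, which bounds $\mathcal R_n^2$ from above. ∎

### C.3 Proofs of the Preliminary Results

**Proof of Lemma 6.** The lower bound on $\Gamma_S$ is the preservation of strong log-concavity under convolution. The upper bound follows from Tweedie's formula
$$\Gamma_S=S^{-1}-S^{-1}\operatorname{Cov}(V\mid V+S^{1/2}Z)\,S^{-1}.$$
Together they imply $\Gamma_SS\Gamma_S\preceq\Gamma_S$. Integration by parts gives $\mathbb E\,\Gamma_S=\mathcal I(S)$.

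For $B\succeq0$, the de Bruijn identities are
$$\frac{\mathrm d}{\mathrm du}\Delta(S+uB)\Big|_{u=0}=\tfrac12\operatorname{tr}(B\,\mathcal I(S)),\qquad\frac{\mathrm d}{\mathrm du}\mathcal I(S+uB)\Big|_{u=0}=-\mathbb E[\Gamma_SB\Gamma_S].$$
The second is Itô's isometry for the score along the reversed heat flow, which is a martingale with bounded diffusion matrix $-\Gamma B^{1/2}$.

The derivative of $D$ in the direction $B$ is thus $\mathbb E\operatorname{tr}\big(B(\Gamma_S-\Gamma_SS\Gamma_S)\big)\ge0$. Finally,
$$\Delta(S)-\Delta(vS)=\frac12\int_v^1D(uS)\,\frac{\mathrm du}u\le\frac12D(S)\log\frac1v.\qquad∎$$

**Proof of Lemma 7.** Give $\mu$ the prior $\mu=S^{1/2}Z$, and let $Q$ be the covariance of the posterior mean of $Z$ after $k$ observations. The Bayes error matrix for $\mu$ is $S^{1/2}(I-Q)S^{1/2}$. It is at most $R_k$, because Pitman's estimator has error matrix $R_k$ for every $\mu$.

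The observations are independent given $\mu$, so their mutual information with $Z$ is at most $k\Delta(S)$. Gaussian laws maximize entropy for a given covariance, so this information is at least $-\frac12\log\det(I-Q)$. ∎

**Proof of Lemma 8.** By affine invariance, assume $\Sigma=I$. We use three results about an isotropic log-concave vector $X$ in $\mathbb R^M$.

- Its entropy satisfies $h(Z)-h(X)\le CM$ (Klartag and Lehec, 2024).
- Its spectral gap is at least a universal constant (Bizeul et al., 2026, Theorem 1.1).
- If its spectral gap is at least $\mathsf g$, and $X'$ is an independent copy, then (Ball and Nguyen, 2012, Theorem 1)
$$h\Big(\frac{X+X'}{\sqrt2}\Big)-h(X)\ge\frac{\mathsf g}{4(1+\mathsf g)}\big(h(Z)-h(X)\big).$$

Let $\bar V_k=k^{-1/2}(V_1+\dots+V_k)$, independent of $V$, with $k$ a power of two. This vector is isotropic and log-concave. Iterating the three results gives
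$$h(Z)-h(\bar V_k)\le CMk^{-c}.$$

Next we use an argument of Cover and Zhang (1994). For $v>0$, the cross-entropy bound and the convexity of $-\log q$ give
$$h\Big(\frac{V+vV_1}{1+v}\Big)\le-\mathbb E\log q\Big(\frac{V+vV_1}{1+v}\Big)\le h(V).$$
Therefore $h(V+vV_1)-h(V)\le Mv$.

For independent vectors, data processing gives
$$h(X+X'+X'')-h(X+X')\le h(X+X'')-h(X).$$
Applying this $k$ times with $v=r/\sqrt k$ yields $h(V+r\bar V_k)-h(V)\le Mr\sqrt k$. One more application gives
$$\begin{aligned}\Delta(uI)&\le h(V+r\bar V_k+\sqrt uZ)-h(V)\\&\le Mr\sqrt k+h(r\bar V_k+\sqrt uZ)-h(r\bar V_k)\\&\le Mr\sqrt k+\frac M2\log\Big(1+\frac u{r^2}\Big)+CMk^{-c}.\end{aligned}$$
Taking $r=u^{1/4}$ and a power of two $k\in[u^{-1/4},2u^{-1/4}]$ completes the proof. ∎
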